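# Limits of Joint Certification and the Power of Joint Prediction against Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified defense against data poisoning guarantees a testing accuracy when an attacker tampers with up to $e$ of the $n$ training examples. Jia, Liu, Cao and Gong improved the guarantee of radius nearest neighbors (rNN) by certifying testing examples jointly, and proposed extending this idea to other learning algorithms. We determine what it can achieve over all algorithms, in two settings.

The first is a very high-dimensional Gaussian mixture with a large number $d$ of balanced classes and sufficiently small class means. On a large testing dataset, rNN has certified accuracy near 1 until $e$ approaches $n/d$. We prove that at $e=n/d$, no algorithm that predicts testing inputs one at a time has expected accuracy above $1/2$, even if the attacker never sees those inputs.

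The second covers all noise-free tasks that can be learnt with at most $d\ge2$ leave-one-out mistakes, and lets the algorithm predict $b$ testing inputs together. In the worst case over these tasks, the optimal expected certified error is
$$\Theta\Big(\min\Big\{1,\ \tfrac{d+e}{n}+\min\big\{\tfrac{de}{n},\sqrt{\tfrac{de}{nb}}\big\}\Big\}\Big),$$
regardless of how many batches are certified. In this worst case, joint certification alone gains only a constant factor, while joint prediction gains a factor of up to order $d$. Our general algorithm takes exponential time. On clustered data, a filtered rNN attains the same rate in polynomial time.

## 1 Introduction

In a data poisoning attack, an attacker edits a training dataset so that the learnt classifier makes mistakes. A certified defense reports an accuracy that survives every attack of a given size. The standard defenses, including bagging (Jia et al., 2021), partition aggregation (Levine and Feizi, 2021) and nearest neighbors (Jia et al., 2022), take a vote and count how many poisoned examples could overturn it.

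Counting separately for each testing example is pessimistic, because a single attack has to serve them all. Jia et al. (2022) used this observation to certify rNN *jointly*. In their argument, a removed training example takes votes away from only one class, while an added example may vote against every testing input. The tolerated poisoning size therefore grows by at most about a factor of two. They left the extension to other algorithms as future work.

Learning theory suggests that much more should be possible. For a class of binary functions with VC dimension $d$, the optimal error against an attacker who targets one testing input is of order $de/n$ (Hanneke et al., 2022). Against an attacker who must hurt the whole population, it is of order $e/n$ (Bshouty et al., 2002). This is a gain of a factor $d$. However, the second bound rests on uniform convergence. Nearest neighbors in high dimension, partial concept classes and multiclass classes can all be learnt without uniform convergence. Is the factor $d$ available whenever learning is possible?

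We show that it is not, and that the factor of two obtained by Jia et al. can be the best possible. Our attack replaces the examples of one class by *hubs*. The hubs are close to fresh inputs from every other class, but close to none of those classes' training inputs. The poisoned training dataset has the same distribution as a clean one. A testing input then resembles two classes equally, and no algorithm can tell which is real.

Hubs can be exposed by looking at several testing inputs together. We show that this remedy is general. Any algorithm with a leave-one-out guarantee can be converted into one that predicts a batch of inputs and has a worst-case optimal joint certificate.

Our contributions are as follows:

- For high-dimensional Gaussian mixtures with small class means, we prove that jointly certified rNN has the optimal poisoning threshold among algorithms that predict one input at a time. We also find how the optimal error changes as the means grow.
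- For noise-free tasks, we determine the worst-case optimal certified error up to absolute constants, for all training, poisoning, testing and batch sizes.
- We deduce that partial classes of VC dimension $d$, and multiclass classes of DS dimension $d$, can force *population* error $\Omega(\min\{1,de/n\})$ on ordinary classifiers. This is the rate previously known for attacks on a single target.

## 2 Problem Setup

**Learning setting:** Datasets are multisets of labeled examples. The training dataset $D_{tr}$ has $n$ examples. The testing dataset $D_{te}$ has $t$ fresh independent examples from a distribution $P$. An algorithm with *batch size* $b$ receives a training dataset and $b$ unlabeled testing inputs, and returns $b$ labels. It processes $D_{te}$ in consecutive batches, so we assume that $b$ divides $t$. Ordinary classifiers have $b=1$. Algorithms may know $n$, $e$ and the model, but not $P$.

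**Data poisoning attacks:** As in Jia et al. (2022), the poisoning size of $D^*_{tr}$ is
$$S(D_{tr},D^*_{tr})=\max\{|D_{tr}|,|D^*_{tr}|\}-|D_{tr}\cap D^*_{tr}|.$$
We call the examples in the intersection *clean* and the rest of $D^*_{tr}$ *poisoned*. At size at most $e$, at most $e$ examples are missing and at most $e$ are poisoned. We assume $0\le e\le n$.

**Certified accuracy:** $CA_t(e)$ is the least accuracy on $D_{te}$ over all $D^*_{tr}$ with poisoning size at most $e$. The *certified error* is $1-CA_t(e)$. We define $CA_\infty(e)$ in the same way, using the expected accuracy on a fresh batch. It describes an attacker who does not see the testing data. For a randomized algorithm, accuracy is averaged over coins hidden from the attacker. A minimum of averages is at least the average of the minima, so
$$\mathbb E\,CA_b(e)\le \mathbb E\,CA_t(e)\le \mathbb E\,CA_\infty(e).\tag{1}$$

**Gaussian mixtures:** There are $d\ge2$ classes, with independent means $\mu_l\sim N(0,\rho I_p)$, where $0<\rho\le1$. An input of class $l$ is $\mu_l+z$ with independent noise $z\sim N(0,I_p)$. The training dataset has $m$ examples per class, so $n=dm$. Testing labels are uniform, and expectations include the draw of the means. Our positive results for this model assume
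$$\rho^2p\ge C_0\log n\tag{2}$$
for a sufficiently large absolute constant $C_0$.

**Noise-free tasks:** A *task* is a set of partial functions from a countable input space to a countable label space. A dataset or distribution is *realizable* if it is supported on the graph of one of these functions. Here $D_{tr}$ is an i.i.d. sample from a realizable $P$.

A deterministic base algorithm $\mathcal A$ makes *at most $d$ leave-one-out mistakes* if, in every realizable dataset, at most $d$ examples are misclassified when $\mathcal A$ is trained on all the others. Every binary class of VC dimension $d$, total or partial, has such an algorithm (Haussler et al., 1994; Alon et al., 2021).

**Cluster tasks:** Fix a metric space and a radius $r$. A function belongs to the *$d$-cluster task* if its domain splits into at most $d$ clusters such that:

- the function is constant on each cluster;
- distances within a cluster are at most $r$;
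- distances between clusters exceed $r$.

On this task rNN makes at most $d$ leave-one-out mistakes, since it errs only on an example that is alone in its cluster.

## 3 Optimal Certified Accuracy

We first study algorithms that predict inputs individually, on Gaussian mixtures. We then allow joint prediction and treat all noise-free tasks.

### 3.1 Individual Prediction

**Constructing undetectable hubs:** We need a vector that is correlated with fresh inputs of a class but not with its training inputs. Subtracting a small multiple of the training noise from the class mean achieves this.

**Lemma 1.** *In the Gaussian mixture, let $J$ and $V$ be disjoint sets of classes with $|J||V|m\rho\le1$. An attacker who knows the means and $D_{tr}$ can replace the inputs of the classes in $J$ so that the following hold, after averaging over the means.*

1. *The poisoned training dataset has the same distribution as the clean one.*
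2. *Given the class $i$ of a fresh input $x$, all inputs are jointly centered Gaussian with i.i.d. coordinates. In each coordinate, $x$ has covariance $\rho$ with the training inputs whose labels lie in a set $K$, and covariance $0$ with the others. Here $K=\{i\}\cup J$ if $i\in V$, $K=\emptyset$ if $i\in J$, and $K=\{i\}$ otherwise.*

*Proof.* We treat each coordinate independently. Write the clean inputs as $x_{l,a}=\mu_l+z_{l,a}$ for $a\le m$. The inputs of one class have covariance $\Sigma=I_m+\rho\mathbf 1\mathbf 1^\top$. Define
$$w=\sum_{i\in V}\Big(\mu_i-\rho\sum_{a=1}^m z_{i,a}\Big).$$
For $i\in V$ we have $\mathrm{Cov}(w,x_{i,a})=\rho-\rho=0$ and $\mathrm{Cov}(w,\mu_i)=\rho$. The variable $w$ is independent of the other classes, and its variance is $\sigma^2=|V|\rho(1+m\rho)$.

Consider the matrix $\Gamma=I_{|J|}\otimes\Sigma-\sigma^2\mathbf 1\mathbf 1^\top$ of order $|J|m$. The all-ones vector is an eigenvector, with eigenvalue
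$$(1+m\rho)(1-|J||V|m\rho)\ge0.$$
On its orthogonal complement, $\Gamma$ agrees with $I_{|J|}\otimes\Sigma$. Hence $\Gamma$ is positive semidefinite.

The attacker draws an independent $v\sim N(0,\Gamma)$ and replaces $x_{l,a}$ by $w+v_{l,a}$ for $l\in J$. The new inputs have covariance $I_{|J|}\otimes\Sigma$ and are uncorrelated with all retained inputs. This proves the first claim. Their covariance with $x=\mu_i+z$ is $\mathrm{Cov}(w,\mu_i)$, which proves the second. ∎

**The threshold of rNN is optimal:** The individual certificate of rNN tolerates about $m/2$ poisoned examples. Part (a) below applies the joint argument of Jia et al. (2022) to reach almost $m$. Part (b) with $j=1$ shows that, for $\rho\le1/n$, no algorithm with $b=1$ goes further.

**Theorem 1.** *In the Gaussian mixture, the following hold for every $t\le\infty$.*

*(a) Assume (2), $0<\delta<1$ and $e\le(1-\delta)n/d$. Then Euclidean rNN with $r^2=(2+\rho)p$ satisfies*
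$$\mathbb E\,CA_t(e)\ge1-\frac1{\delta d}-\frac1{\sqrt{\delta t}}-\frac1n.$$

*(b) Let $1\le j<d$ be an integer and let $\rho\le1/(jn)$. Then every algorithm with $b=1$, possibly randomized, satisfies*
$$\mathbb E\,CA_t(jn/d)\le\frac1{j+1}.$$

Both parts apply when $\rho=1/(jn)$ and $p\ge C_0j^2n^2\log n$.

*Proof.* (a) The squared distance between a testing input and a clean training input is distributed as $2\chi^2_p$ if their classes agree, and as $2(1+\rho)\chi_p^2$ otherwise. In both cases it falls on the wrong side of $r^2$ with probability $\exp(-\Omega(\rho^2p))$. By (2), with probability at least $1-1/n$, the neighbors of the testing input in $D_{tr}$ are exactly the $m$ examples of its class.

If the attacker removes $u$ examples of that class, such an input gets at least $m-u$ correct votes and at most $e$ wrong ones. A mistake thus requires $u\ge\delta m$, which can hold for at most $1/\delta$ classes. Let $f_l$ be the class frequencies in $D_{te}$. By Cauchy–Schwarz, these classes have total frequency at most
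$$\frac1{\delta d}+\Big(\frac1\delta\sum_l(f_l-1/d)^2\Big)^{1/2}.$$
The claim follows because $\mathbb E\sum_l(f_l-1/d)^2\le1/t$.

(b) Apply Lemma 1 with a uniformly random set $J$ of $j$ classes, and with $V$ its complement. This modifies $jn/d$ examples and does not use the testing data. Given $J$ and the testing label $i$, the distribution of everything the algorithm sees depends only on $K$. Its prediction is therefore independent of $i$ given $K$.

The distribution of $(i,K)$ is invariant under permutations of the classes. Hence $i$ is uniform on $K$ when $|K|=j+1$, and uniform on all $d\ge j+1$ classes when $K=\emptyset$. In either case the prediction is correct with probability at most $1/(j+1)$. Now apply (1). ∎

**How much hubs amplify an attack:** The quantity $m\rho$ compares the expected squared norm $\rho p$ of a class mean with the expected squared error $p/m$ of its empirical estimate. The next theorem shows that it governs the damage done by each poisoned example. The classical rate $e/n$ returns once $m\rho\ge1$.

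**Theorem 2.** *In the Gaussian mixture, assume (2), $p\ge d$ and $m\le e\le n$. The optimal value of $1-\mathbb E\,CA_\infty(e)$ over algorithms with $b=1$ is*
$$\Theta\Big(\min\Big\{1,\ \frac en\Big(1+\frac1{m\rho}\Big)\Big\}\Big),$$
*with absolute constants. A polynomial-time algorithm attains this rate.*

*Proof.* See Appendix A. ∎

### 3.2 Joint Prediction

We now turn to noise-free tasks and arbitrary batch sizes. Write
$$\Phi=\min\Big\{1,\ \frac{d+e}{n}+\min\Big\{\frac{de}{n},\sqrt{\frac{de}{nb}}\Big\}\Big\}.$$

**Certifying any base algorithm:** We first build a vote that resists removals. We then use the batch to reduce arbitrary poisoning to removals.

Assume $e\le n/8$ and fix an integer $1\le N\le n/4$. Given a dataset $C$, consider every sequence $U$ of $2N$ examples drawn from $C$ without replacement. For each such $U$ and each $i\in\{N,\dots,2N-1\}$, the classifier that $\mathcal A$ learns from the first $i$ examples of $U$ casts one vote. Let $\mathrm{Vote}(C)$ be the vector of winning labels on the batch, with ties broken in a fixed order.

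Define the *instability* of $C$ by
$$\Delta(C)=\max_{C'\subseteq C,\ |C'|\ge n-2e}\mathrm{Ham}\big(\mathrm{Vote}(C),\mathrm{Vote}(C')\big),$$
where $\mathrm{Ham}$ is Hamming distance. Computing it needs no testing labels. Our algorithm selects a subset $\hat C\subseteq D^*_{tr}$ of size $n-e$ with the least instability, and returns $\mathrm{Vote}(\hat C)$. This selection rule adapts the resilience principle of Steinhardt et al. (2018).

**Theorem 3 (Joint Certificate).** *Let $W$ be the largest number of mistakes that $\mathrm{Vote}(C)$ makes on the batch, over all $C\subseteq D_{tr}$ with $|C|\ge n-2e$. The algorithm above satisfies $CA_b(e)\ge1-3W/b$.*

*Proof.* The poisoned dataset contains a clean subset of size $n-e$. Its instability is at most $2W$ by the triangle inequality, so $\Delta(\hat C)\le2W$. The clean part $C'$ of $\hat C$ has at least $n-2e$ examples. Thus $\mathrm{Vote}(\hat C)$ differs in at most $2W$ positions from $\mathrm{Vote}(C')$, which makes at most $W$ mistakes. ∎

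The certificate is deterministic and requires no search over added examples. Bounding $\mathbb E W$ gives the next theorem. When $deb<n$, we use plain voting instead.

**Theorem 4 (Upper Bound).** *Suppose a noise-free task has a base algorithm with at most $d\ge1$ leave-one-out mistakes. For all $n,e,b$, there is a deterministic algorithm with batch size $b$, using the base algorithm as a black box, such that*
$$1-\mathbb E\,CA_t(e)\le C_1\Phi$$
*for every realizable $P$ and every $t$. The constant $C_1$ is absolute.*

*Proof.* See Appendix B. ∎

**A matching lower bound:** A batch exposes a hub when it contains inputs from two clusters that the hub attacks. The attacker should therefore divide its budget among several sets of hubs, each attacking a region of probability about $1/b$. This strategy matches Theorem 4.

**Theorem 5 (Lower Bound).** *Let $d\ge2$. Consider the $d$-cluster task with two labels on the finitely supported $\{-1,0,1\}$-valued sequences, with the $\ell_\infty$ distance and $r=1$. For all $n,e,b$ and every possibly randomized algorithm with batch size $b$, some finitely supported realizable $P$ satisfies*
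$$1-\mathbb E\,CA_t(e)\ge c_1\Phi$$
*for every $t\le\infty$. The constant $c_1>0$ is absolute. The attacker only adds examples and does not see the testing data.*

*Proof.* See Appendix C. ∎

For $b=1$, $\Phi$ has the order of $\min\{1,d(e+1)/n\}$, which individual certification already achieves. For $e\ge d$ and $b\ge dn/e$, it has the order of $e/n$.

Theorem 5 also applies to multiclass learning. A list of inputs is *DS-shattered* if the class realizes on it a nonempty finite set of label patterns with the following property: for each pattern and each coordinate, another pattern in the set differs from it in that coordinate alone. The DS dimension is the largest length of such a list (Daniely and Shalev-Shwartz, 2014).

**Corollary 1.** *For every $d\ge2$, there are a partial binary class of VC dimension $d$ and a total class of DS dimension $d$, with countably many labels, that have the following property. For all $n$ and $e$, every algorithm with $b=1$ has $1-\mathbb E\,CA_\infty(e)=\Omega(\min\{1,d(e+1)/n\})$ on some realizable distribution.*

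*Proof.* Take the functions with finite domain in the task of Theorem 5. They shatter any $d$ inputs at pairwise distance 2. Among more than $d$ inputs in a common domain, two are within distance 1. These two get equal labels from every function defined on both. So the VC dimension is $d$.

Extend each function $f$ by a private label $\bot_f$ outside its domain. The hard distributions remain realizable. On a DS-shattered list of length at least two, no witnessing pattern contains $\bot_f$. Otherwise, the pattern that differs from it in another coordinate would also contain $\bot_f$, and so would come from the same function. The preceding argument then shows that the DS dimension is $d$. ∎

**An efficient algorithm for cluster tasks:** *Filtered rNN* discards every training example that lies within distance $r$ of two batch inputs that are more than $r$ apart. It then runs rNN. It needs to know neither $e$ nor $d$.

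**Theorem 6 (Filtered rNN).** *On any $d$-cluster task, let cluster $i$ contain $n_i$ examples of $D_{tr}$ and $b_i$ examples of the batch. Filtered rNN satisfies*
$$CA_b(e)\ge1-\frac1b\max\Big\{\sum_{i\in F}b_i:\ \sum_{i\in F}n_i\le2e\Big\},$$
*where $F$ ranges over sets of clusters. Moreover, $1-\mathbb E\,CA_t(e)=O(\Phi)$ for all $e$, all $t$ and every realizable $P$.*

*Proof.* See Appendix D. ∎

This certificate is a knapsack problem with weights at most $n$, so it is computable in polynomial time.

If the clusters are more than $2r$ apart, the filter never discards anything. Plain rNN then enjoys Theorem 6 with $b=t$. The clusters in Theorem 5 are exactly $2r$ apart, so their separation cannot be increased.

## 4 Related Work

**Certified defenses:** Joint certificates have been derived for particular models, including rNN (Jia et al., 2022), bagging (Chen et al., 2022) and wide neural networks under label poisoning (Sabanayagam et al., 2025). Limits that apply to all algorithms have been studied for a single targeted input (Gao et al., 2021; Hanneke et al., 2022; Chornomaz et al., 2025). The Lethal Dose Conjecture (Wang et al., 2022) proposes that the tolerable poisoning fraction for one prediction is the inverse of its sample complexity. Theorem 5 shows that this same dose can damage a constant fraction of all predictions at once.

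**Untargeted poisoning:** For total binary VC classes, population error $2e/n+o(1)$ is achievable (Bshouty et al., 2002), and Blanc (2026) studies the optimal constants. Partial and multiclass classes of finite dimension admit the same bound against an *oblivious* attacker, who perturbs the distribution before sampling. This follows from their agnostic learnability (Alon et al., 2021; Brukhim et al., 2022). Corollary 1 shows that seeing the sample can be worth a factor of $d$. The equivalence between the two attackers due to Blanc and Valiant (2025) does not apply, because its sample size grows with the domain.

Such attackers have been separated for mean testing (Canonne et al., 2023) and density estimation (Lechner et al., 2025). The work closest to Corollary 1 is by Asilis et al. (2026), in the model of Larsen et al. (2026). They show that linearly many adaptively added examples can make a multiclass class of constant dimension unlearnable. Their added examples are correctly labeled, which ours need not be. Our bound gives the dependence on $d$ and applies at arbitrarily small poisoning fractions.

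**Nearest neighbors and hubs:** Hubs arise naturally in high dimension (Radovanović et al., 2010) and have been used to attack retrieval systems (Zhang et al., 2024; Li et al., 2026). Our hubs avoid the training inputs, which makes them effective against every ordinary classifier. Brown et al. (2021) used a similar cluster regime to study memorization.

**Proof techniques:** Ben-David et al. (2023) reduce general contamination to removals in density estimation. The forward and backward conditioning in Appendix B is due to Aden-Ali et al. (2023). The graph encoding in Appendix C is a signed variant of a construction of Herwig and Lascar (2000).

## 5 Conclusion and Future Work

On high-dimensional Gaussian mixtures with small class means, jointly certified rNN has the best poisoning threshold that individual prediction allows. In the worst case over noise-free tasks, the optimal certified error depends on how many inputs are predicted together, and not on how many are certified together.

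Our results are theoretical and assume unmodified testing inputs, so they do not cover backdoor triggers. Open directions include 1) characterizing the tasks on which individual prediction suffices, 2) finding the optimal rate with label noise, and 3) designing efficient joint predictors beyond cluster tasks.

## A Proof of Theorem 2

**Lower bound:** Let $h=\lfloor e/m\rfloor$ and
$$g+1=\min\{\lfloor1+1/(m\rho)\rfloor,\ \lfloor d/h\rfloor\}.$$
Choose $h$ disjoint groups of $g+1$ classes uniformly at random. In each group, apply Lemma 1 with $J$ one random class and $V$ the other $g$ classes. This is allowed because $gm\rho\le1$. The constructions use independent variables and modify $hm\le e$ examples.

As in Theorem 1(b), the prediction is independent of the testing label given $K$. If the label lies in a group, then $|K|=2$ or $K=\emptyset$. By symmetry, the conditional error in either case is at least $1/2$. The overall error is therefore at least
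$$\frac{h(g+1)}{2d}\ge\frac18\min\Big\{1,\frac en\Big(1+\frac1{m\rho}\Big)\Big\}.$$

**Upper bound:** With probability at least $1-1/n$, the following hold for all distinct clean training inputs $x,x'$, all classes $l$ and all $u\in\mathbb R^p$:
$$\|x\|^2\le3p,\qquad\langle x,x'\rangle\le2\rho p,$$
$$\big|\langle x,\mu_l\rangle-\rho p\,\mathbb I(x\text{ has class }l)\big|\le\frac{\rho p}{16},\qquad\sum_l\langle\mu_l,u\rangle^2\le9\rho p\|u\|^2.$$
The first three follow from Bernstein's inequality for sums of products of Gaussians, condition (2), and a union bound. The last holds because a $p\times d$ standard Gaussian matrix with $d\le p$ has operator norm at most $3\sqrt p$, except with probability $\exp(-p/2)$. Assume these inequalities from now on.

The algorithm has four steps.

1. Delete all inputs with $\|x\|^2>3p$.
2. While two inputs have inner product above $2\rho p$, delete both.
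3. For each label with more than $m$ examples, keep any $m$ of them.
4. Let $\hat\mu_l$ be the sum of the kept inputs with label $l$, divided by $m$. Predict $\arg\max_l\langle x,\hat\mu_l\rangle$.

Every pair deleted in step 2 contains a poisoned example. So the attacker, step 2 and step 3 each remove at most $e$ clean examples. Hence at most $6e/m$ classes lose more than half of their clean examples.

Let $u_l$ be the contribution to $\hat\mu_l$ of its $v_l\le m$ poisoned inputs. Steps 1 and 2 give $\|u_l\|^2\le(3pv_l+2\rho pv_l^2)/m^2$. Since $\sum_lv_l\le e$,
$$\sum_{i,l}\langle\mu_i,u_l\rangle^2\le9\rho p\sum_l\|u_l\|^2\le27(\rho p)^2\,\frac em\Big(1+\frac1{m\rho}\Big).$$
Thus only $O\big(\frac em(1+\frac1{m\rho})\big)$ classes $i$ have $|\langle\mu_i,u_l\rangle|>\rho p/16$ for some $l$.

For any class $i$ outside these two exceptional sets, and any $l\ne i$,
$$\langle\mu_i,\hat\mu_i-\hat\mu_l\rangle\ge\Big(\frac{15}{32}-\frac3{16}\Big)\rho p\ge\frac{\rho p}4.$$
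Also $\|\hat\mu_i-\hat\mu_l\|^2\le12p$. A fresh input of class $i$ is therefore misclassified with probability at most $d\exp(-\rho^2p/384)\le1/n$. These bounds hold for all attacks simultaneously. Dividing the number of exceptional classes by $d$ and adding $2/n$ proves the claim. ∎

## B Proof of Theorem 4

By (1), it suffices to take $t=b$. We may assume $n\ge16\max\{e,1\}$, since otherwise $\Phi\ge1/16$.

**An exponential moment:** Let $U=(Z_1,\dots,Z_{2N})$ be i.i.d. from $P$. For $N\le i<2N$, let $A_i$ be the classifier learnt from $Z_1,\dots,Z_i$. Let $r_i$ be its error under $P$, and let $M_i$ indicate that it misclassifies $Z_{i+1}$.

Condition on the multiset $\{Z_1,\dots,Z_{i+1}\}$ and on all later examples. This determines $M_{i+1},\dots,M_{2N-1}$, and leaves $Z_{i+1}$ uniform in the multiset. So $M_i=1$ with conditional probability at most $d/N$. In particular $\mathbb Er_i\le d/N$, and iterating gives
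$$\mathbb E\,2^{\sum_iM_i}\le(1+d/N)^N\le\exp(d).$$
In the forward direction, $\mathbb E[2^{-M_i}\mid Z_1,\dots,Z_i]=1-r_i/2\le\exp(-r_i/2)$. Therefore
$$\mathbb E\Big[\exp\Big(\sum_ir_i/2\Big)\,2^{-\sum_iM_i}\Big]\le1.$$
With $\bar r=N^{-1}\sum_ir_i$, Cauchy–Schwarz yields $\mathbb E\exp(N\bar r/4)\le\exp(d/2)$.

Let $L(U)$ be the number of mistakes on the batch, averaged over the $N$ classifiers $A_i$. Given $U$, it is a sum of $b$ independent $[0,1]$-valued variables with mean $\bar r$. Put $\lambda=N/(8(N+b))$. We use $\exp(y)\le1+2y$ on $[0,1]$, followed by Jensen's inequality for the power $b/(N+b)$, to obtain
$$\mathbb E\exp(\lambda L(U))\le\mathbb E\exp(2\lambda b\bar r)\le\exp\Big(\frac{bd}{2(N+b)}\Big).\tag{3}$$

**Bounding $W$:** Write $\mathrm{avg}_{C}$ for the average over sequences $U$ drawn from $C$ without replacement. Let $C\subseteq D_{tr}$ have size at least $n-2e$. The fraction of sequences from $D_{tr}$ that lie in $C$ is at least
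$$\Big(1-\frac{2e}{n-2N}\Big)^{2N}\ge\Big(1-\frac{4e}{n}\Big)^{2N}\ge\exp(-16eN/n).$$
A wrong label wins only if at least half of the votes are wrong. By this and Jensen's inequality, the number of mistakes of $\mathrm{Vote}(C)$ is at most
$$2\,\mathrm{avg}_CL\le\frac2\lambda\log\mathrm{avg}_C\exp(\lambda L)\le\frac2\lambda\Big(\frac{16eN}n+\log\mathrm{avg}_{D_{tr}}\exp(\lambda L)\Big).$$
The right side does not depend on $C$, so it bounds $W$. Each fixed sequence of distinct positions in $D_{tr}$ is an i.i.d. sample. Jensen's inequality and (3) now give
$$\frac{\mathbb EW}b\le\frac{256e}n\Big(1+\frac Nb\Big)+\frac{8d}N.$$
Choose $N=\min\{\lfloor n/4\rfloor,\lceil\sqrt{dbn/e}\rceil\}$, or $N=\lfloor n/4\rfloor$ if $e=0$. By Theorem 3, the expected certified error is
$$O\Big(\frac{d+e}n+\sqrt{\frac{de}{nb}}\Big).$$

**The bound $O(de/n)$:** This part is the known individual argument (Jia et al., 2021; Hanneke et al., 2022). For $e\ge1$, return $\mathrm{Vote}(D^*_{tr})$ with $N=\lfloor n/(16e)\rfloor$.

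At most $1/4$ of the sequences from $D^*_{tr}$ contain a poisoned example. At least $7/8$ of the sequences from $D_{tr}$ survive the attack. So if any attack causes a mistake on a testing example, at least $1/8$ of the votes from $D_{tr}$ are wrong on it. The expected fraction of wrong votes is at most $d/N$. By Markov's inequality, this event has probability at most $8d/N\le256de/n$.

Using whichever algorithm has the better bound proves the theorem. ∎

## C Proof of Theorem 5

**Encoding a graph:** Let $G$ be a graph on $\{1,\dots,v\}$. Assign the pairs of vertices to $\binom v2$ coordinates by a uniformly random bijection, and give each pair an independent uniform sign. We call this randomness the *seed*.

Each vertex is encoded as a vector. In the coordinate of a pair $u<u'$ with sign $\sigma$, vertex $u$ has entry $\sigma$. Vertex $u'$ has entry $\sigma$ if it is adjacent to $u$, and $-\sigma$ otherwise. All other vertices have entry 0. The encoding has three properties.

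1. Adjacent vertices are at $\ell_\infty$ distance at most 1. Distinct nonadjacent vertices are at distance 2.
2. For a fixed seed, a vertex's vector depends only on its edges to smaller vertices.
3. For fixed $v$, the joint distribution of the vectors of a list of vertices depends only on the list's *pattern*: which entries are equal and which are adjacent.

For the third property, take $k$ distinct vertices and write their vectors as the rows of a matrix. Each pair of rows supports one column, equal to $\pm(1,1)$ or $\pm(1,-1)$ according to adjacency. Each row alone supports $v-k$ columns, and the remaining columns vanish. The columns have independent uniform signs and a uniformly random order. This description uses only the pattern.

**The distribution:** Assume first that $e\ge1$. Put $q=d-1$, $\eta=e/n$, and
$$h=\min\{q,\lceil\sqrt{q\eta b}\rceil\},\quad g=\lfloor q/h\rfloor,\quad\theta=\tfrac1{16}\min\{\eta/h,1/q\},\quad M=32(n+b)^2.$$
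The graph has an isolated vertex $o$ and $h$ groups. Each group has $g$ *clean cells* and one *hub cell*. Every cell is a clique of $M$ vertices, and there are no edges between clean cells. Hub vertices are numbered last, so by property 2 their edges do not affect the other vectors.

Each cell receives an independent uniform binary label, and $o$ receives a fixed label. The distribution $P$ spreads mass $\theta$ uniformly over each clean cell and puts the rest on $o$. It depends only on the seed and the labels. It is realizable, with $hg+1\le d$ clusters.

**The attack:** Draw a list $\Lambda$ of $n$ independent vertices. Each draw selects any given cell, clean or hub, with probability $\theta$, and then a uniform vertex in it. Otherwise it selects $o$. This is well defined because $h(g+1)\theta\le1/8$. Let $D_{tr}$ be the labeled list $\Lambda$ with every hub draw replaced by $o$. Then $D_{tr}$ is an i.i.d. sample from $P$.

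Complete the graph by joining each hub vertex to all vertices of its group's clean cells that do not occur in $\Lambda$. Let $R$ be the number of hub draws. If $R\le e$, the attacker adds these $R$ examples and $e-R$ copies of $o$. Then $D^*_{tr}$ is $\Lambda$ together with $e$ copies of $o$. If $R>e$, the attacker does nothing. By Markov's inequality, $\Pr(R>e)\le h\theta/\eta\le1/16$, independently of the batch.

**Symmetry:** The graph, the vertex draws and the labels are independent of the seed. By property 3, the algorithm's output distribution, averaged over the seed, depends only on the labels of $\Lambda$ and on the pattern of the list formed by $o$, $\Lambda$ and the batch.

Given the cells of all draws, some vertex other than $o$ repeats with probability at most $(n+b)^2/M=1/32$. Without repetitions, the pattern is the following *ideal* one. Two draws are adjacent exactly when they lie in the same cell, or when one is a hub draw and the other is a testing draw in the same group.

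Fix a position in the batch, and condition on the cells of all batch examples. Suppose that this position lies in a clean cell $I$, and that no batch example lies in another cell of its group. Let $J$ be that group's hub cell. Exchange $I$ and $J$ in the cell assignments of $\Lambda$, and also exchange their labels.

This operation preserves probabilities and the list of training labels. It also preserves the ideal pattern, because every testing draw in the group is adjacent to all training draws in both $I$ and $J$. However, it changes the correct answer whenever the two labels differ. On the ideal pattern, the conditional error is therefore at least $1/4$.

Subtracting the two failure events, the actual error at this position is at least
$$hg\theta\Big(\frac{1-b(g-1)\theta}4-\frac1{16}-\frac1{32}\Big).$$

**Evaluating the bound:** If $h=q$, then $g=1$. Otherwise $h^2\ge q\eta b$, and $bg\theta\le bq\eta/(16h^2)\le1/16$. In both cases the bracket is at least $1/8$. Since $hg\ge q/2$, the error is at least
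$$\frac1{256}\min\{1,q\eta/h\}.$$
From $h\le q$ we get $q\eta/h\ge\eta$. From $h\le2\max\{1,\sqrt{q\eta b}\}$ we get
$$q\eta/h\ge\tfrac12\min\{q\eta,\sqrt{q\eta/b}\}.$$

The term $d/n$ needs no attack, which also covers $e=0$. Take $q+1$ inputs at pairwise distance 2. Give $q$ of them mass $1/(2\max\{n,q\})$ each and independent uniform labels, and put the remaining mass on the last input. Each of the $q$ inputs is absent from $D_{tr}$ with probability at least $1/2$. So the error is at least $\frac18\min\{1,q/n\}$.

The largest of these bounds is $\Omega(\Phi)$. Each holds on average over a random $P$, and hence for some fixed $P$. The attack does not use the batch, so the bound applies to $CA_\infty$, and by (1) to every $CA_t$. ∎

## D Proof of Theorem 6

**The certificate:** A clean example is within distance $r$ only of batch inputs in its own cluster, so it survives the filter. A surviving poisoned example votes on batch inputs of at most one cluster.

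Suppose cluster $i$ loses $u_i$ clean examples and has $v_i$ surviving poisoned voters. A mistake in it requires $n_i\le u_i+v_i$. Since $\sum_iu_i\le e$ and $\sum_iv_i\le e$, the set $F$ of clusters with a mistake satisfies $\sum_{i\in F}n_i\le2e$.

**The rate:** By (1), take $t=b$. Let cluster $i$ have mass $\theta_i>0$, and put $\nu_i=n\theta_i$. Since $n_i$ is binomial,
$$\mathbb E\frac1{n_i+1}\le\min\{1,1/\nu_i\}.$$
Hence $\Pr(n_i\le s)\le(s+1)/\nu_i$. The expected fraction of the batch in clusters with $n_i\le s$ is thus at most $(s+1)d/n$. Taking $s=2e$ gives the bound $(2e+1)d/n$.

For the other bound, taking $s=0$ shows that clusters with $n_i=0$ contribute at most $d/n$. The remaining clusters $F'\subseteq F$ satisfy $\sum_{i\in F'}(n_i+1)\le4e$. With $\delta_i=b_i/b-n_i/n$, Cauchy–Schwarz gives
$$\sum_{i\in F'}\frac{b_i}b\le\frac{2e}n+\Big(4e\sum_i\frac{\delta_i^2}{n_i+1}\Big)^{1/2}.$$
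The right side does not depend on the attack. We have $\mathbb E[\delta_i^2\mid n_i]\le\theta_i/b+(n_i-\nu_i)^2/n^2$, and
$$\mathbb E\frac{(n_i-\nu_i)^2}{n_i+1}=(\nu_i+1)\Big((\nu_i+1)\,\mathbb E\frac1{n_i+1}-1\Big)\le(\nu_i+1)\min\{\nu_i,1/\nu_i\}\le2.$$
Therefore $\mathbb E[\delta_i^2/(n_i+1)]\le1/(nb)+2/n^2$. By Jensen's inequality, the expected certified error is at most
$$\frac{d+2e}n+2\sqrt{\frac{de}{nb}}+\frac{\sqrt{8de}}n=O\Big(\frac{d+e}n+\sqrt{\frac{de}{nb}}\Big).$$
The minimum of this bound, $(2e+1)d/n$ and 1 is $O(\Phi)$. ∎
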